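\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cells}{\mathcal{C}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\begin{document}

\title{Tight IO Bounds for Selection in Sorted $X+Y$ Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be contiguously stored sorted arrays of lengths $n\ge m\ge2$, and let $k\le\lceil mn/2\rceil$. De Berg and Thite showed that the $k$th smallest element of $X+Y$ can be found cache-obliviously with $O(1+n/B)$ IOs, where $B$ is the block size. We prove that the IO-complexity of the problem is $\Theta(1+\min\{\sqrt{k/B},\,n/B\})$ if $k<m^2B$, and $\Theta(m\lg(2k/(m^2B)))$ otherwise. If the cache is tall, a randomized cache-oblivious algorithm attains this bound in expectation, in optimal expected time. A deterministic algorithm that knows $B$ also attains it, but no deterministic cache-oblivious algorithm does so for all~$B$.
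\end{abstract}

\maketitle

\section{Introduction}

The \emph{selection problem} asks for the $k$th smallest element of a multiset. For unordered input it can be solved in linear time~\cite{BFPRT}, and for input that is partly ordered one can often avoid looking at most of the elements. We study the case of two sorted arrays $X[0..n-1]$ and $Y[0..m-1]$, where the multiset consists of the entries of the $m\times n$ matrix $A=X+Y$ given by
\[
 A[j][i]=X[i]+Y[j].
\]
Throughout, $2\le m\le n$ and $1\le k\le\lceil mn/2\rceil$. The case $m=1$ is trivial, and larger ranks are handled by reversing the order.

Frederickson and Johnson~\cite{FJ84} showed how to select from any matrix with sorted rows and columns in $O(m\lg(2n/m))$ time, and faster when $k$ is small. Mirzaian and Arjomandi~\cite{MA} gave another linear-time algorithm for the square case. Unsorted $X$ and $Y$, and matrices in which only the rows are sorted, are treated in~\cite{JM,FJ82} and more recently by Kaplan, Kozma, Zamir and Zwick~\cite{KKZZ}. These results concern running time and comparisons.
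\medskip

In the external-memory model~\cite{AV}, a program works through a cache of $M$ words, and an \emph{IO} transfers a block of $B$ consecutive words between the cache and the disk. Each input array occupies consecutive words on disk. An algorithm is \emph{cache-oblivious}~\cite{FLPR} if it uses neither $M$ nor $B$, and it is analyzed under optimal block replacement. All our upper bounds assume that $M/B$ is at least a suitable constant. The cache is \emph{tall} if moreover $M\ge B^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

De Berg and Thite~\cite{dBT} gave a deterministic cache-oblivious version of the Frederickson--Johnson algorithm for $X+Y$ that takes $O(n)$ time and $O(1+n/B)$ IOs. To our knowledge this has not been improved. They left the optimal bound for non-square matrices open, and proposed $O((m/B)\log_B(2n/m))$ as a target.
\medskip

We determine the IO-complexity for all shapes and all ranks. Define
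\[
 \mu=\min\Bigl\{m,\sqrt{k/B},\,n/B\Bigr\},\qquad
 Q=\begin{cases}
 1+\mu & \text{if } k<m^2B,\\[1mm]
 m\lg\dfrac{2k}{m^2B} & \text{if } k\ge m^2B,
 \end{cases}
\]
and let $T$ be the value of $Q$ for $B=1$; this is the rank-sensitive time bound of~\cite{FJ84}. If $k\ge m^2B$ then $\mu=m$. In both cases $1+\mu=O(Q)$ and $Q=O(1+n/B)$.

Our main result is a randomized cache-oblivious algorithm that is always correct, runs in $O(T)$ expected time, and performs $O(Q)$ expected IOs if the cache is tall (Theorem~\ref{th:main}). Every algorithm needs $\Omega(Q)$ IOs, even if it knows $B$, has an unbounded cache, and errs with probability $1/3$ (Theorem~\ref{th:lower}). For example, if $m=n=k=B^2$, the bounds of~\cite{dBT} and~\cite{FJ84} both give $O(B)$ IOs, while $Q=\Theta(\sqrt B)$. For the median with $n=mB\lg B$ they both give $O(m\lg B)$, while $Q=\Theta(m\lg\lg B)$. For the median with $n=mB$ we have $Q=\Theta(m)$, so the target proposed in~\cite{dBT} cannot be reached.

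We also give three deterministic algorithms, none of which needs a tall cache (Theorem~\ref{th:det}). The first knows $B$ and performs $O(Q)$ IOs. The second is cache-oblivious, with $O(T)$ time and $O(Q\lg 2B)$ IOs. The third is cache-oblivious and keeps the IO bound of~\cite{dBT} while reducing the time to $O(m(n/m)^{1/r})$, for any constant~$r$. The last two are optimal on a family of median instances, in the sense of Theorem~\ref{th:tradeoff} and Corollary~\ref{co:sep}. In particular, the main result is impossible without randomization.

We build on several earlier ideas. Covering the relevant part of the matrix by rectangles, and then splitting and discarding cells, is due to Frederickson and Johnson~\cite{FJ82,FJ84}. Storing the cell boundaries level by level and sweeping along the band of active cells is due to de Berg and Thite~\cite{dBT}. Our sampling step is that of Floyd and Rivest~\cite{FR}, and random pivots were used for pairwise sums by Monahan~\cite{Mon}. What we add is a refinement schedule that meets only $O(Q)$ different blocks, for every $B$ at once, and a switch to sampling that is early enough to avoid reloading these blocks too often.

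\section{A Rank-Sensitive Cell Algorithm}\label{se:cells}

We first describe the deterministic part of the algorithm without regard to IOs. It is summarized in Figure~\ref{fig:cells}.

Pad $X$ and $Y$ implicitly with $+\infty$; padded values need no memory access. Order the entries $A[j][i]$ by value, breaking ties by $i$ and then by $j$. All entries are now distinct, and rows and columns are strictly increasing. Let $x^*$ be the entry of rank $k$. Let $K$ be the smallest power of~4 with $K\ge k$, and let
\[
 h=\min\{2^{\lceil\lg m\rceil},\sqrt K\},\qquad W=h\lg(1+K/h^2).
\]
Note that $\mu\le h<2m$ and $h\le W$. We call the following submatrices \emph{strips}:
\begin{itemize}
\item rows $[0,h)$ and columns $[0,K/h)$;
\item rows $[0,a)$ and columns $[K/a,2K/a)$, for each $a=2,4,8,\dots,h$ with $K/a<n$;
\item columns $[0,a)$ and rows $[K/a,2K/a)$, for each $a=2,4,8,\dots,h$ with $K/a<m$.
\end{itemize}
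A strip consists of $a$ parallel \emph{lines} of length $K/a$, where the \emph{width} $a\le h$ is a power of~2. At most three strips have the same width. The input array that is indexed along the lines is the strip's \emph{long} array, and the other is its \emph{short} array.

\begin{lemma}\label{le:strips}
The strips are disjoint and contain the $k$ smallest entries of $A$. Every strip satisfies $K/a\le4n$.
\end{lemma}
\begin{proof}
Disjointness follows from $h\le K/h$. Let $A[j][i]$ be one of the $k$ smallest entries, so that $(i+1)(j+1)\le K$. If $i\ge K/h$, then $K/a\le i<2K/a$ for some $a\in\{2,4,\dots,h\}$, and hence $j<a$. The case $j\ge K/h$ is symmetric. If $i,j<K/h$, then $j<h$, because $h=K/h$ or $h\ge m$. The last claim needs proof only for the first strip, where it follows from $K<4mn$ and the definition of~$h$.
\end{proof}

Let $g\le\sqrt K$ be a power of~2. We partition a strip of width $a$ into \emph{cells of resolution $g$} as follows. If $g\le a$, we use a regular $g\times g$ grid. If $g\ge a$, we cut each line into pieces of length $K/g^2$. The two rules agree for $g=a$. Every cell has \emph{area} (number of entries) $K/g^2$, and doubling $g$ splits every cell into four.

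The algorithm runs in \emph{stages} $u=1,2,4,\dots,\sqrt K$. In stage $u$, a strip of width $a$ has resolution
\[
 g(a,u)=\begin{cases}
 u&\text{if } a\le u,\\
 u\cdot2^{\lfloor\frac14\lg(a/u)\rfloor}&\text{if } a\ge u.
 \end{cases}
\]
Thus $g(a,u)\le a$ when $a\ge u$, and from one stage to the next the resolution doubles or stays the same. Wide strips are refined ahead of narrow ones so that the sum in the next estimate is geometric.

An entry $z$ \emph{stabs} a cell $C$ if $\min(C)\le z\le\max(C)$. In a strip with $a\le u$, it stabs at most one cell per line, of total area at most $aK/u^2$. In a strip with $a>u$, it stabs at most one cell per diagonal of the grid, of total area at most $2K/g(a,u)\le4(K/u)(u/a)^{1/4}$. Summing over the strips, the largest area $E_u$ stabbed by one entry in stage $u$ satisfies
\begin{equation}\label{eq:stab}
 E_u=O\bigl(\min\{u,h\}\,K/u^2\bigr).
\end{equation}

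\begin{figure}[t]
\hrule\medskip
\textsc{Cells}$(X,Y,k)$:
\begin{enumerate}
\item Let $\cells$ be the set of strips and let $\rho:=k$. Let $\lo$ and $\hi$ be sentinels below and above all entries.
\item \textbf{for} $u:=1,2,4,\dots,\sqrt K$ \textbf{do}
 \begin{enumerate}
 \item Replace each member of $\cells$ by the cells of stage $u$ that it contains, and compute their minima and maxima.
 \item Let $\alpha$ be the smallest entry such that the cells $C\in\cells$ with $\min(C)\le\alpha$ have total area at least $\rho$. Define $\beta$ in the same way with $\max(C)$ in place of $\min(C)$.
 \item Set $\lo:=\max\{\lo,\alpha\}$ and $\hi:=\min\{\hi,\beta\}$.
 \item Discard the cells with $\max(C)<\lo$ and subtract their area from $\rho$. Discard the cells with $\min(C)>\hi$.
 \end{enumerate}
\item \textbf{return} $\lo$.
\end{enumerate}
\medskip\hrule
\caption{The cell algorithm. The cells in $\cells$ are called \emph{active}.}
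\label{fig:cells}
\end{figure}

\begin{lemma}\label{le:inv}
After stage $u$ the following hold.
\begin{enumerate}
\item[(i)] We have $\lo\le x^*\le\hi$, and $x^*$ has rank $\rho$ among the entries of the active cells.
\item[(ii)] A cell $C$ of stage $u$ is active if and only if $\max(C)\ge\lo$ and $\min(C)\le\hi$.
\item[(iii)] The active cells have total area less than $2E_u$.
\end{enumerate}
After the last stage, $\lo=x^*$.
\end{lemma}
\begin{proof}
We use induction, starting from Lemma~\ref{le:strips}. In step~(b), the $\rho$ smallest entries lie in cells whose minima are at most $x^*$, so $\alpha\le x^*$. At least $\rho$ entries are at most $\beta$, so $x^*\le\beta$. This gives~(i). The interval $[\lo,\hi]$ only shrinks, so a cell satisfying the condition in~(ii) is not part of a cell discarded earlier. This gives~(ii).

For~(iii), consider $\cells$ and $\rho$ during step~(b). A cell with $\min(C)\le\beta$ either has $\max(C)<\beta$ or is stabbed by $\beta$. These cells therefore have area less than $\rho+E_u$, and they include all survivors. They also include the cells with $\max(C)<\alpha$, which are discarded. The latter have area at least $\rho-E_u$, because a cell with $\min(C)\le\alpha$ either has $\max(C)<\alpha$ or is stabbed by~$\alpha$.

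In the last stage all cells are single entries, so $\alpha=\beta=x^*$.
\end{proof}

\begin{lemma}\label{le:count}
Step~(a) of stage $u$ produces $O(\sqrt{uh})$ cells if $u\le h$, and $O(h)$ cells if $u\ge h$. Of these, $O(\min\{u,h\})$ lie in strips of width at most $u$. All stages together produce $O(W)$ cells.
\end{lemma}
\begin{proof}
In stage~1 a strip of width $a$ has at most $\sqrt a$ cells. For $u>1$, the cells produced have total area $O(\min\{u,h\}K/u^2)$, by Lemma~\ref{le:inv}(iii) for stage $u/2$ and~\eqref{eq:stab}. A cell has area $K/u^2$ if $a\le u$, and area at least $(K/u^2)\sqrt{u/h}$ otherwise. This gives the bounds for one stage. The stages $u\le h$ contribute $O(h)$ cells in total, and there are $\frac12\lg(K/h^2)$ further stages.
\end{proof}

\section{IO-Efficient Selection}

We assume that a word holds an input number or an index, and that arithmetic, comparisons, and drawing a random index take constant time.

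To count IOs we assign each memory access to one of a constant number of \emph{cursors}. Moving a cursor over distance $d$ has \emph{cost} $\min\{1,d/B\}$. This function is subadditive, so inserting extra stops never lowers the cost.

\begin{lemma}\label{le:cursor}
\begin{enumerate}
\item[(i)] A computation of total cost $c$ performs $O(1+c)$ IOs.
\item[(ii)] Let $I_1,\dots,I_t$ be intervals with non-increasing left endpoints in an array segment of length $L$. Suppose that a cursor traverses each $I_j$ in turn, beginning at its left endpoint, at cost $c_j$. Including the moves between intervals and from and to the start of the segment, the cost is $O(\min\{t,L/B\}+\sum_jc_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Reserve two blocks of the cache for each cursor. Cut the accesses of a cursor greedily into runs in which it travels a total distance less than $B$. A run meets at most two blocks. Every run except the last, together with the move that ends it, has cost at least~1.

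(ii) Let the cursor retrace its steps to the left endpoint after each interval. This doubles $\sum_j c_j$. The remaining $t+1$ moves have total length at most $2L$.
\end{proof}

The cost of working on a strip of width $a$ will be expressed by
\[
 p(a)=\min\Bigl\{a,\frac K{aB}\Bigr\}\qquad\text{and}\qquad q(a)=a\lg\Bigl(1+\frac K{a^2B}\Bigr)\ \ge\ p(a).
\]
Scanning the strip's part of the short array costs $O(a/B)=O(p(a))$, as $a^2\le K$. Moving from the start of the long array to the strip and back costs $O(\min\{1,K/(aB)\})=O(p(a))$. We include these costs from now on without mention.

\begin{lemma}\label{le:sums}
Summed over all strips, $\sum p(a)=O(\mu)$ and $\sum q(a)=O(Q)$. Moreover, $W=O(T)$ and $W/B=O(Q)$.
\end{lemma}
\begin{proof}
Let $a_0=\sqrt{K/B}$. By Lemma~\ref{le:strips}, $p(a)\le\min\{2m,a_0,4n/B\}=O(\mu)$. The values $p(a)$ increase geometrically up to $a_0$ and then decrease geometrically, so their sum is $O(\mu)$.

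If $k\ge m^2B$, then $m\le h<2m$. Since $q(h/2^i)\le2^{-i}(q(h)+2ih)$, we get $\sum q(a)=O(q(h)+h)=O(Q)$. Now let $k<m^2B$. We always have $q(a)\le2K/(aB)$. Hence $\sum q(a)=O(n/B)$, and the terms with $a\ge a_0$ sum to $O(a_0)$. The terms with $a<a_0$ are at most $a\lg(2a_0^2/a^2)$ and also sum to $O(a_0)$. Thus $\sum q(a)=O(\mu)$.

Taking $B=1$ gives $W=O(T)$. Finally, $1+x\le(1+x/B)^B$ for $x\ge0$ gives $W/B\le q(h)$.
\end{proof}

Call a computation \emph{cheap} if it takes $O(W)$ time and has cost $O(W/B)$. By Lemma~\ref{le:sums}, we can afford a constant number of cheap computations. We use the standard fact that median-of-medians selection~\cite{BFPRT} on $s$ items, with its arrays kept on a stack, consists of scans of total length $O(s)$. It thus takes $O(s)$ time and has cost $O(s/B)$. The same holds for the weighted selection in step~(b): find the median, weigh the two halves, and continue in one of them. Work arrays are reused, and rewinding a cursor costs no more than the preceding scan.
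\medskip

We now implement \textsc{Cells}. A \emph{tier} is the set of cells of one strip that lie on the same lines. We keep the active cells in an array, ordered by strip (widest first), then by tier, and then along the lines. Each record stores the position, minimum and maximum of its cell. Step~(a) maintains this order by scanning a tier twice if it is split into two tiers. By Lemma~\ref{le:count}, the whole algorithm is cheap, except possibly for fetching the values of $X$ and $Y$ at the corners of the new cells.

By Lemma~\ref{le:inv}(ii) and the monotonicity of $A$, the active cells of a tier form an interval. The left endpoints of the nonempty intervals are non-increasing from tier to tier. Splitting preserves both properties, so Lemma~\ref{le:cursor}(ii) applies to the new cells of each strip.

For strips with $a\ge u$ we fetch from a table $S_u$, following the approach of~\cite{dBT}. For each such strip, widest first, $S_u$ lists the values of the long array at both ends of each of the $g(a,u)$ grid intervals, followed by the corresponding values of the short array. The table has size $O(u^{3/4}h^{1/4})$, so all tables together have size $O(h)$. We build them in advance and store them consecutively, in the order $u=h,h/2,\dots,1$. To obtain $S_u$ we scan $S_{2u}$ (empty if $u=h$), keep the values that are still needed, and append the values for the strips of width $u$. The latter are read from the input in $O(u)$ time at cost $O(p(u))$. The construction thus takes $O(h)$ time and has cost $O(h/B+\sum p(a))$. By Lemma~\ref{le:cursor}(ii), fetching the corners of $s$ new cells from $S_u$ costs $O((|S_u|+s)/B)$. Over all stages this is cheap.

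For strips with $a<u$ we fetch from $X$ and $Y$ themselves, and we call these accesses \emph{direct reads}. Let $u_0$ be the largest power of~2 not exceeding $\max\{1,\sqrt{K/B}\}$. A direct read is \emph{late} if it occurs in a stage $u>u_0$.

\begin{lemma}\label{le:stages}
Any initial sequence of stages of \textsc{Cells} takes $O(T)$ time and, apart from late reads, $O(Q)$ IOs. Stage $u$ makes $O(\min\{u,h\})$ direct reads. The late reads have total cost $O(\mu\lg2B)$, and they meet only $O(1+\mu)$ different blocks.
\end{lemma}
\begin{proof}
The running time and the number of direct reads follow from Lemmas~\ref{le:count} and~\ref{le:sums}. We have seen that everything other than direct reads costs $O(Q)$. We will use the following observation:
\begin{equation}\label{eq:u0}
 \text{if some strip has width $a\le u_0$, then}\quad u_0=O\bigl(1+\min\{\sqrt{k/B},\,n/B\}\bigr).
\end{equation}
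Indeed, if $u_0>1$ then $u_0\le\sqrt{K/B}$, and so $u_0\le K/(u_0B)\le K/(aB)\le4n/B$.

The number of direct reads that are not late is $O(\sum_{u\le u_0}\min\{u,h\})$. If $k\ge m^2B$, this is $O(m\lg(2k/(m^2B)))$. If $k<m^2B$ and such reads occur at all, it is $O(u_0)=O(1+\mu)$ by~\eqref{eq:u0}. We can therefore pay one IO for each of them.

By Lemma~\ref{le:cursor}(ii), the direct reads of stage $u$ cost
\[
 O\Bigl(\sum_{a<u}p(a)+\min\{u,h\}\cdot\min\Bigl\{1,\frac K{u^2B}\Bigr\}\Bigr)
 =O\Bigl(\mu+\min\Bigl\{h,\,u,\,\frac K{uB}\Bigr\}\Bigr).
\]
If there are any, then $K/u<4n$ by Lemma~\ref{le:strips}. Also $h<2m$ and $\min\{u,K/(uB)\}\le\sqrt{K/B}$, so the cost is $O(\mu)$. Since $2u_0>\sqrt{K/B}$, at most $\lg2B$ stages come after $u_0$.

It remains to count blocks. A strip with $a>u_0$ has $a>\sqrt{K/B}$, so it uses only array positions below $2K/a=2Bp(a)=O(\mu B)$. All such strips together meet $O(1+\mu)$ blocks. The strips with $a\le u_0$, if there are any, contain $O(\min\{u_0,h\})=O(1+\mu)$ active cells after stage $u_0$, by Lemma~\ref{le:count} and~\eqref{eq:u0}. Each of these cells is a piece of one line, of length $K/u_0^2<4B$, and so it meets $O(1)$ blocks. All later cells of these strips lie inside them.
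\end{proof}

We may also stop \textsc{Cells} early. The \emph{candidates} are then the entries of the strips that lie in $[\lo,\hi]$, and we write $N$ for their number. By Lemma~\ref{le:inv}(ii) they all lie in active cells. The candidates on one line form an interval, its \emph{window}. There are $O(h)$ lines in total.

\begin{lemma}\label{le:windows}
Given entries $\lo\le\hi$, we can compute all windows, the number $N$, and the number of strip entries below $\lo$, in $O(T)$ time and $O(Q)$ IOs. After that, the candidates can be listed in $O(h+N)$ time and $O(Q+N/B)$ IOs. The values of $X$ and $Y$ that define the candidates lie in $O(1+\mu+N/B)$ blocks.
\end{lemma}
\begin{proof}
Process the lines of a strip from last to first. The number of entries below $\lo$ is then non-decreasing, and its increments $d_1,\dots,d_a$ sum to at most $K/a$. Find each increment by doubling search followed by binary search~\cite{BY}, starting from the previous boundary. For each $i$, the search for $d_j$ makes $O(1)$ moves with length in $[2^i,2^{i+1})$, and all its moves have length $O(d_j+1)$. It therefore costs $O(\lg(1+(d_j+1)/B))$. By concavity and $a^2\le K$, the strip costs $O(q(a))$. The running time obeys the same bound with $B=1$. We treat $\hi$ likewise and apply Lemma~\ref{le:sums}.

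By Lemma~\ref{le:cursor}(ii), reading the input along all windows costs $O(\sum p(a)+N/B)=O(\mu+N/B)$. This proves the other two claims.
\end{proof}

\begin{theorem}\label{th:det}
Selection in a sorted $X+Y$ matrix can be done deterministically, without a tall cache, in each of the following ways:
\begin{enumerate}
\item[(a)] with $O(Q)$ IOs, by an algorithm that knows $B$;
\item[(b)] cache-obliviously, in $O(T)$ time and with $O(Q+\mu\lg2B)=O(Q\lg 2B)$ IOs;
\item[(c)] cache-obliviously, in $O(rm(n/m)^{1/r})$ time and with $O(1+rn/B)$ IOs, for any integer $r\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $a$ be the smallest width of a strip, and stop after stage $u=\max\{u_0,a\}$. No late read has been made. By~\eqref{eq:stab} and Lemma~\ref{le:inv},
\[
 N=O\bigl(\min\{hK/u_0^2,\;K/u_0,\;K/a\}\bigr)=O\bigl(\min\{mB,\sqrt{kB},\,n\}\bigr)=O(\mu B).
\]
List the candidates by Lemma~\ref{le:windows}, which also gives the rank of $x^*$ among them, and apply standard selection.

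(b) Run all stages and apply Lemma~\ref{le:stages}.

(c) Pad $A$ to an $m'\times n'$ matrix, where $m'<2m$ and $n'<4n$ are powers of~2, $m'\le n'$, and $m'n'$ is a power of~4. Treat it as a single strip, with $h=m'$ and $K=m'n'$. Lemmas~\ref{le:inv} and~\ref{le:count} and the analysis of the tables remain valid, since they do not use $K<4k$. The stages $u\le h$ make no direct reads. They take $O(m)$ time and cost $O(h/B+p(h))=O(n/B)$. They leave fewer than $2h$ active cells, each a piece of a row of length $n'/m'$.

Let $t$ be the smallest power of~2 with $t\ge(n'/m')^{1/r}$. Run $r$ more stages in which step~(a) cuts each active cell into $t$ equal pieces, or into single entries if it is shorter than $t$. An entry stabs at most $h$ cells, so by the proof of Lemma~\ref{le:inv} fewer than $2h$ cells survive each stage. A stage thus handles $O(ht)$ cells of total area $O(n)$. It takes $O(m(n/m)^{1/r})$ time and, with direct reads, costs $O(n/B)$ by Lemma~\ref{le:cursor}(ii). In the last stage the cells are single entries, and we obtain $x^*$.
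\end{proof}

The factor $\lg2B$ in~(b) arises because the late stages may load the same blocks again and again. We avoid this by replacing most of the stages with a constant expected number of sampling rounds.

Fix $0<\varepsilon\le1$; hidden constants may now depend on $\varepsilon$. If $K$ is below a suitable constant, \textsc{Cells} takes constant time, so we assume that $K$ is large. Let $U$ be the largest power of~2 not exceeding $K^{\varepsilon/4}$, and let $s=\lceil\sqrt U\rceil$. The algorithm is given in Figure~\ref{fig:select}.

\begin{figure}[t]
\hrule\medskip
\textsc{Select}$(X,Y,k)$:
\begin{enumerate}
\item \textbf{if} $h\le U$ \textbf{then return} \textsc{Cells}$(X,Y,k)$.
\item Run the stages $u\le U$ of \textsc{Cells}. Compute the windows, the number $N$ of candidates, and the rank $\kappa$ of $x^*$ among them.
\item \textbf{while} $N>h$ \textbf{do}
 \begin{enumerate}
 \item Draw $s$ candidates independently and uniformly, and sort them as $z_1\le\dots\le z_s$. Interpret $z_i$ as $\lo$ for $i<1$ and as $\hi$ for $i>s$.
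 \item Let $c:=s\kappa/N$, $i_-:=\lfloor c-2\sqrt s\rfloor$ and $i_+:=\lceil c+2\sqrt s\rceil$.
 \item Apply Lemma~\ref{le:windows} to $[z_{i_-},z_{i_+}]$. If the counts show that this interval contains $x^*$, make it the new $[\lo,\hi]$ and update the windows, $N$ and $\kappa$.
 \end{enumerate}
\item List the candidates and \textbf{return} the one of rank $\kappa$.
\end{enumerate}
\medskip\hrule
\caption{The randomized cache-oblivious algorithm.}
\label{fig:select}
\end{figure}

\begin{lemma}\label{le:round}
One iteration of the loop in \textsc{Select} takes $O(T)$ time and $O(Q)$ IOs. With probability at least $13/16$ it leaves at most $12N/\sqrt s$ candidates.
\end{lemma}
\begin{proof}
Draw $s$ random numbers from $\{1,\dots,N\}$, sort them, and convert them into matrix positions by scanning the list of windows. Sort the positions by column and fetch their $X$-values, sort them by row and fetch their $Y$-values, and finally sort the entries. With binary mergesort everything except the fetching is cheap, because $s\lg s=O(U)=O(h)$.

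The fetching moves forward through each array, so it loads each block it needs only once. By Lemma~\ref{le:windows}, the number of these blocks is
\[
 O\bigl(\min\{s,\;1+\mu+N/B,\;1+n/B\}\bigr).
\]
After stage $U$ we have $N=O(K/U)$, so $\min\{s,N/B\}\le\sqrt{sN/B}=O(\sqrt{k/B})$. Also $s\le U<2m$. Hence the fetching takes $O(1+\mu)$ IOs. Step~(c) is covered by Lemma~\ref{le:windows}.

For $1\le t\le N$, let $F(t)$ be the number of samples among the $t$ smallest candidates. It has mean $st/N$ and variance at most $s/4$. By Chebyshev's inequality, $|F(t)-st/N|<2\sqrt s$ with probability at least $15/16$. Let $w=\lceil5N/\sqrt s\rceil\le6N/\sqrt s$. With probability at least $13/16$, the estimate holds for all $t\in\{\kappa-w,\kappa,\kappa+w\}\cap[1,N]$. Suppose that it does.

Then $i_-<F(\kappa)<i_+$, so the new interval contains $x^*$. If $\kappa-w\ge1$, then $F(\kappa-w)<c-3\sqrt s<i_-$, so $z_{i_-}$ is a sample of rank greater than $\kappa-w$. If $\kappa+w\le N$, then $F(\kappa+w)>c+3\sqrt s>i_+$, so $z_{i_+}$ is a sample of rank at most $\kappa+w$. In all cases at most $2w$ candidates remain.
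\end{proof}

\begin{theorem}\label{th:main}
For every fixed $\varepsilon>0$ there is a randomized cache-oblivious algorithm that always returns the $k$th smallest element of a sorted $X+Y$ matrix, runs in $O(T)$ expected time, and performs $O(Q)$ expected IOs whenever $M\ge B^{1+\varepsilon}$.
\end{theorem}
\begin{proof}
We may assume $\varepsilon\le1$. \textsc{Select} is correct because $x^*$ is always a candidate. We have $N=O(K)$ and $\sqrt s=\Omega(K^{\varepsilon/16})$, and $N$ never increases. By Lemma~\ref{le:round}, the expected number of iterations is therefore $O(1)$. By Lemmas~\ref{le:stages}, \ref{le:windows} and~\ref{le:round}, it remains only to show that the late reads cause $O(Q)$ IOs.

Let $D=O(1+\mu)$ be the number of blocks they meet. If $D\le M/(2B)$, we keep these blocks in one half of the cache and load each of them once.

Suppose instead that $D>M/(2B)$. We have $D=O(U)$: if $h>U$ there are only $O(U)$ direct reads, and if $h\le U$ then $\mu\le U$. Thus $B^\varepsilon\le M/B=O(K^{\varepsilon/4})$, that is, $B=O(K^{1/4})$.

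If $h>U$, then $U<2m$. Moreover $U\le K^{1/4}$, while $\sqrt{k/B}$ and $n/B\ge\sqrt k/B$ are both $\Omega(K^{1/4})$. So $U=O(\mu)$, and we can pay one IO for each direct read.

If $h\le U$, then $h<\sqrt K$, so $m\le h\le K^{1/4}$. Hence $k/(m^2B)=\Omega(K^{1/4})$ and $Q=\Omega(m\lg K)$. By Lemma~\ref{le:stages} the late reads cost $O(\mu\lg2B)=O(m\lg K)=O(Q)$.
\end{proof}

\section{Lower Bounds}

The lower bounds allow arbitrary computation on the words that have been read. The first one counts only the different blocks of $X$ that are accessed. It combines a sensitivity argument, as in~\cite{Nisan}, with an entropy bound.

Let $n\ge\lambda_0\ge\dots\ge\lambda_{m-1}\ge0$ be integers with sum $k$. They define the sorted input
\[
 Y[j]=j,\qquad X[i]=-|\{j:\lambda_j>i\}|.
\]
If $\lambda_j\ge1$, we call position $\lambda_j-1$ of $X$ the \emph{corner} of row $j$.

\begin{lemma}\label{le:corner}
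Suppose an algorithm errs with probability at most $1/3$ on every input. On the input above, it accesses the block containing any given corner with probability at least $1/3$.
\end{lemma}
\begin{proof}
We have $A[j][i]<0$ if and only if $i<\lambda_j$. So exactly $k$ entries are negative, and the answer is negative. Adding~1 to $X$ at the corner keeps $X$ sorted and leaves $k-1$ negative entries, so the answer changes. With the same random choices, the algorithm behaves identically on the two inputs unless it accesses that block.
\end{proof}

\begin{theorem}\label{th:lower}
For all $2\le m\le n$, $k\le\lceil mn/2\rceil$, $B$ and $M$, every selection algorithm with error probability at most $1/3$ performs $\Omega(Q)$ expected IOs on some sorted $X+Y$ input. It also takes $\Omega(T)$ expected time on some input.
\end{theorem}
\begin{proof}
We show that $\Omega(Q)$ different blocks are accessed; the time bound is the case $B=1$. Take integers $\lfloor n/2\rfloor\ge e_0\ge\dots\ge e_{m-1}\ge0$ with sum $\sigma\le k$. Split $k-\sigma$ as evenly as possible into integers $b_0\ge\dots\ge b_{m-1}$. Then $b_0\le\lceil k/m\rceil\le\lceil n/2\rceil$, so $\lambda_j=b_j+e_j$ defines an input as above. We make two choices of the $e_j$.

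First let $a=\lfloor\mu/2\rfloor$ and $e_j=\max\{a-j,0\}\cdot B$. Then $e_0\le n/2$ and $\sigma\le a^2B\le k$. The corners of the first $a$ rows lie in different blocks, and row~0 has a corner even if $a=0$. By Lemma~\ref{le:corner}, at least $\max\{1,a\}/3=\Omega(1+\mu)$ blocks are accessed in expectation. This settles the case $k<m^2B$.

Now let $k\ge m^2B$, $D=\lfloor k/(m^2B)\rfloor$ and $a=2\lfloor m/2\rfloor$. Choose $t=(t_0,t_2,\dots,t_{a-2})$ uniformly from $\{1,\dots,D\}^{a/2}$, and put $t_{j+1}=D+1-t_j$ for even $j$. Let
\[
 e_j=\bigl((a-1-j)D+t_j\bigr)B\quad\text{for } j<a,\qquad e_j=0\quad\text{for } j\ge a .
\]
Then $e_0\le aDB\le\lfloor k/m\rfloor\le\lfloor n/2\rfloor$ and $\sigma\le a^2DB\le k$. The sum $\sigma$, and hence each $b_j$, is independent of~$t$.

The possible corners of a row $j<a$ are spaced $B$ apart, and the ranges they span for different rows are at least $B$ apart. A block therefore meets the range of at most one such row and contains at most one of its possible corners. The contents of the block are determined by a ternary symbol that says whether this row's corner lies before, inside or after the block. (If the block meets no range, use a fixed symbol.)

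Let $\omega$ denote the random choices of the algorithm, and let $\Pi$ be the sequence of symbols of the blocks of $X$ that it accesses, in order of first access. For fixed $\omega$ the possible sequences form a prefix-free ternary code, so $H(\Pi\mid\omega)\le\mathbf E|\Pi|\cdot\lg3$. Let $G$ be the set of even $j<a$ whose corner lies in an accessed block. By Lemma~\ref{le:corner}, $\mathbf E|G|\ge a/6$. The pair $(\Pi,\omega)$ determines $G$ and all $t_j$ with $j\in G$, so $H(t\mid\Pi,\omega)\le(a/2-\mathbf E|G|)\lg D$. Hence
\[
 \mathbf E|\Pi|\cdot\lg3\ \ge\ H(\Pi\mid\omega)\ \ge\ H(t\mid\omega)-H(t\mid\Pi,\omega)\ \ge\ \frac a6\lg D .
\]
The first choice gives $\Omega(m)$ in this case, so the larger of the two bounds is $\Omega(m\lg2D)=\Omega(Q)$.
\end{proof}

Next we show that deterministic algorithms must trade time against IOs. We use the following embedding. Let $n=mL$, and let $Z_0,\dots,Z_{m-1}$ be sorted lists, each of $L$ integers from $[-1,L]$. Define the sorted arrays
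\[
 X[jL+x]=j(L+2)+Z_j[x],\qquad Y[j]=(j-m+1)(L+2).
\]
The entry $A[j'][jL+x]$ equals $Z_j[x]$ if $j+j'=m-1$. It is less than $-1$ if $j+j'<m-1$, which accounts for $Lm(m-1)/2$ entries, and it exceeds $L$ otherwise. So the element of rank $mn/2$ in $A$ is the element of rank $mL/2$ in the union of the lists.

\begin{theorem}\label{th:tradeoff}
Let $m$ be a multiple of~4, let $L=n/m\ge2$ be a power of~2, and let $k=mn/2$. For every deterministic selection algorithm there are an input and an integer $r\ge1$ with the following properties. The algorithm accesses at least $rmL^{1/r}/16$ different words of $X$. If $24M\le n\le mB$, it also performs at least $rn/(24B)$ IOs.
\end{theorem}
\begin{proof}
Call the first access to a position of $X$ a \emph{probe}. An adversary maintains a valid collection of lists, answers probes from it, and changes only positions that have not been probed. It keeps integers $v$ and $w$, initially $0$ and $L$, with $[v,v+w)\subseteq[0,L)$, and the following invariant.
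\begin{quote}
Each list has a \emph{zone} of $w$ consecutive positions holding $v,\dots,v+w-1$. The values before the zone are less than $v$, and those after it are at least $v+w$. In total, $m(L-w)/2$ positions lie before the zones.
\end{quote}
Let $\pi$ be the number of probed positions inside zones. A list is \emph{dirty} if its zone contains a probed position, and \emph{clean} otherwise.

If $w\ge2$ and at most $m/2$ lists are dirty, the adversary can \emph{halve} the zones as follows. It picks a side, first half or second half, that contains at most $\pi/2$ of the probed positions of all zones. Exactly $m/2$ lists, including all dirty ones, take that half as their new zone and keep their values. The other $m/2$ lists are clean. They take the opposite half as their new zone and write into it the values of the other new zones. They fill the half they give up with $v-1$ if it is the first half, and with $v+w$ if it is the second. All lists remain sorted. Exactly $m/2$ lists take the second half, so the number of positions before the zones grows by $mw/4$. The invariant therefore holds for $w/2$, with $v$ unchanged or increased by $w/2$. The number $\pi$ is at least halved, and no list becomes dirty.

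We divide the execution into \emph{phases}. A phase ends as soon as its probes have met $m/4$ different lists. The adversary then halves the zones until $\pi\le m/4$ or $w=1$. Once $w=1$, it fixes the input and we count no further phases. Each phase starts with at most $m/4$ dirty lists, so there are never more than $m/2$, as halving requires.

The algorithm cannot stop while $w\ge2$. Indeed, exactly $mL/2$ list values are then at most $v+w/2-1$, and this value is the answer. Overwriting the zone of a clean list with $v+w$ would change the answer without changing any probed position. So $w$ reaches~1 at the end of some phase $r\ge1$.

Let $P_i\ge m/4$ be the number of probes in phase $i$, and let $P=\sum_{i\le r}P_i$. At the end of phase $i$ we have $\pi\le m/4+P_i\le2P_i$. At most $\lceil\lg(8P_i/m)\rceil\le\lg(16P_i/m)$ halvings follow. There are $\lg L$ halvings in all, so by the inequality of arithmetic and geometric means
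\[
 L\le\prod_{i=1}^r\frac{16P_i}m\le\Bigl(\frac{16P}{rm}\Bigr)^r .
\]
This is the first claim.

If $n\le mB$, then $L\le B$ and a block meets at most $B/L+2\le3B/L$ lists. Each phase therefore accesses at least $n/(12B)$ different blocks. At most $M/B\le n/(24B)$ of them are in the cache when the phase starts, which proves the second claim.
\end{proof}

On these instances, then, every deterministic algorithm is matched in both time and IOs, up to constant factors, by Theorem~\ref{th:det}(c) for some~$r$. To obtain a statement about cache-obliviousness we compare two block sizes, as Brodal and Fagerberg~\cite{BF} did for sorting.

\begin{corollary}\label{co:sep}
Suppose that a deterministic selection algorithm runs in $O(T)$ time, or that it is cache-oblivious and performs $O(Q)$ IOs for block size~1. Let $B\ge2$ be a power of~2, let $m\ge24M/B$ be a multiple of~4, and let $n=mB$ and $k=mn/2$. Then the algorithm performs $\Omega(Q\lg B)$ IOs on some input. In particular, no deterministic cache-oblivious algorithm performs $O(Q)$ IOs for all $B$, even with a tall cache.
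\end{corollary}
\begin{proof}
Either hypothesis implies that the algorithm accesses $O(T)=O(m\lg B)$ different words of $X$. In Theorem~\ref{th:tradeoff} we therefore have $rB^{1/r}=O(\lg B)$. With $y=(\lg B)/r$ this reads $2^y=O(y)$, so $y=O(1)$ and $r=\Omega(\lg B)$. The algorithm performs at least $rm/24$ IOs, while $Q=\Theta(m)$.
\end{proof}

\section{Conclusion}

We have shown that selection in a sorted $X+Y$ matrix has IO-complexity $\Theta(Q)$ for all $2\le m\le n$ and $k\le\lceil mn/2\rceil$. The bound is attained deterministically when $B$ is known, and cache-obliviously in expectation when randomization and a tall cache are available. For deterministic algorithms with optimal running time, a factor $O(\lg2B)$ more IOs always suffices, and such a factor is sometimes necessary.

We do not know whether Theorem~\ref{th:main} holds without a tall cache; the assumption is used only for the late reads. Also, our lower bounds rely on $X$ being stored in sorted order. They do not cover the setting in which $X$ may be rearranged into a search structure before $Y$ and $k$ are given.

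\end{document}
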